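# Learning Graph Contraction Patterns without Overgeneralization Is Impossible

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the learnability of *graph contraction patterns* (*GC-patterns*), which are connected graphs in which some vertices may be replaced, independently, by arbitrary connected graphs. Their tree version is learned from positive data by computing a minimally generalized pattern for the examples. We show that for graphs, over any finite alphabet, no algorithm computes such a pattern, whatever its running time. Although GC-pattern languages are identifiable in the limit, every algorithm that identifies them by patterns must overgeneralize, even if it may ask membership queries. We also show that equivalence of GC-patterns is undecidable. These results hold even for unlabeled graphs and for contractible vertices of bounded degree.

## 1 Introduction

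Chemical compounds, networks and many other data have graph structures, and a basic task is to describe what a set of such data has in common. A standard method is to solve the *minimal language problem*, that is, to find a pattern whose language is minimal among the pattern languages containing the data. Angluin [1] introduced this method for string patterns. It has since been applied to unordered term trees [14, 15] and to block-preserving graph patterns [16]. A learner based on it never *overgeneralizes*: none of its hypotheses properly includes the target language.

Yoshimura and Shoudai [17] considered patterns based on edge contraction. A *GC-pattern* is a connected graph with a specified set of *contractible* vertices. A graph matches it if the graph becomes the pattern when suitable connected subgraphs are contracted to those vertices. They solved the minimal language problem in polynomial time for trees, assuming infinitely many labels and a constant bound on the degrees of contractible vertices. This leaves the question of whether the method extends to GC-patterns as they are defined there, over a finite alphabet.

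Earlier results suggest that only running time should be at stake. Matching is decidable, and each graph matches only finitely many patterns. For nonerasing string patterns, equivalence is easy and minimal patterns are computable [1]; for many subclasses, computing them is no harder than matching [6]. Inclusion of string pattern languages is undecidable [7, 9], and so is equivalence under additional constraints [13], but those proofs use repeated variables. A GC-pattern has neither repeated variables nor constraints. Learnable families that force overgeneralization have been constructed by diagonalization [2, 11]. To our knowledge, this was not known for any previously studied class of single-pattern languages.

In this paper, firstly we show how to compose patterns under an arbitrary permutation group, and how to encode periodic tilings in such compositions (Theorem 1). Secondly we prove that equivalence of GC-patterns is undecidable (Theorem 2). Finally we prove that every learner using GC-patterns as hypotheses overgeneralizes (Theorem 3), and conclude that the minimal language problem is unsolvable (Theorem 4). All results hold over every nonempty finite alphabet, with contractible vertices of degree at most 21.

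## 2 Preliminaries

We fix a finite alphabet $\Sigma$ and a label $a\in\Sigma$. A *graph* is finite, simple, connected and vertex-labeled by $\Sigma$. Isomorphic objects are identified. A *leaf* is a vertex of degree one.

**Definition 1.** A *GC-pattern* (a *pattern*, for short) is a triplet $h=(V,E,U)$, where $(V,E)$ is connected and $U\subseteq V$ is the set of *contractible* vertices. The other vertices are called *constants* and carry labels from $\Sigma$. An *$h$-witness structure* of a pattern $g$ is a partition $\{W(u)\mid u\in V(h)\}$ of $V(g)$ satisfying the following conditions.

1. Each $W(u)$ induces a nonempty connected subgraph.
2. Distinct $u,u'$ are adjacent in $h$ if and only if an edge of $g$ joins $W(u)$ and $W(u')$.
3. If $u$ is a constant, then $W(u)$ consists of one constant with the same label.

We write $g\preceq h$ if such a structure exists. Regarding graphs as patterns with $U=\emptyset$, we put $L(h)=\{G\mid G\text{ is a graph and }G\preceq h\}$. This is the matching relation of [17]. We denote by $L_N(h)$ the set of members of $L(h)$ with at most $N$ vertices, and by $\mathcal{GC}_d$ the class of patterns whose contractible vertices have degree at most $d$.

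Witness structures compose, so $g\preceq h$ implies $L(g)\subseteq L(h)$. If $g\preceq h\preceq g$, counting vertices and constants shows that $g=h$. The smallest members of $L(h)$ are obtained by labeling the contractible vertices of $h$. Hence $L(h)$ determines the underlying unlabeled graph of $h$, and each graph matches only finitely many patterns.

We consider the following problems for a class $\mathcal C$ of patterns.

**EQUIVALENCE FOR $\mathcal C$**
**Instance:** Patterns $g,h\in\mathcal C$.
**Question:** Is $L(g)=L(h)$?

**MINIMAL LANGUAGE PROBLEM FOR $\mathcal C$**
**Instance:** A nonempty finite set $S$ of graphs.
**Problem:** Find $h\in\mathcal C$ with $S\subseteq L(h)$ such that no $g\in\mathcal C$ satisfies $S\subseteq L(g)\subsetneq L(h)$.

Our constructions use *rooted* patterns and graphs. The root is a distinguished constant labeled $a$, and witness structures must assign root to root. Roots are removed in Section 5. To *double* a contractible vertex is to replace it by two adjacent vertices, each joined to all its neighbors.

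**Lemma 1.** *Let $h,r$ be rooted patterns with $L_N(h)=L_N(r)$ for some $N>|V(h)|$. Then they have the same underlying rooted graph. If all vertices of $h$ within distance $D$ of the root are constants labeled $a$, the same holds for $r$.*

*Proof.* The first statement follows by comparing smallest members. Contraction does not increase distances, so under the hypothesis the ball of radius $D$ around the root of any member of $L(h)$ is a copy of that ball in $h$. If the ball in $r$ contained another label, a smallest member of $L(r)$ would contradict this. If it contained a contractible vertex, doubling that vertex would give a member of $L_N(r)$ with a larger ball. □

For a rooted pattern $g$, let $g^\circ\in L(g)$ be obtained by attaching one new leaf to each contractible vertex, and labeling those vertices and leaves by $a$.

**Lemma 2.** *Let $h$ be a rooted pattern without leaves.*

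1. *If attaching new leaves to a rooted graph $G$ gives a member of $L(h)$, then $G\in L(h)$.*
2. *If $g^\circ\in L(h)$, then $g\preceq h$.*

*Proof.* A new leaf cannot be a witness set by itself, since $h$ has no leaf. It therefore shares a witness set with its neighbor, and this set belongs to a contractible vertex of $h$. Deleting the new leaves gives the required witness structure in both cases. □

We say that $N$ *determines* a rooted pattern $h$ if, for every rooted pattern $r$,
$$L_N(r)=L_N(h)\quad\text{implies}\quad L(h)\subseteq L(r).$$
Every larger number then also determines $h$. Some number determines $h$, because Lemma 1 leaves only finitely many candidates $r$. By Lemmas 1 and 2, a pattern $h$ without leaves is determined by $2|V(h)|$.

## 3 A Composition of Patterns under a Permutation Group

Realizing a permutation group by a graph is a classical idea [3]. We use the following form of it.

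**Definition 2.** Let $\Gamma$ be a nontrivial permutation group on $X=\{1,\dots,n\}$. The *frame* of $\Gamma$ consists of constants labeled $a$, arranged in four layers.

- Layer 0 is the root.
- Layer 1 has a vertex $\gamma$ for each $\gamma\in\Gamma$, adjacent to the root.
- Layer 2 has, for each $\gamma$, a path $(\gamma,0),(\gamma,1),\dots,(\gamma,n)$, all of whose vertices are adjacent to $\gamma$.
- Layer 3 has a *port* for each $x\in X$. For $i\ge1$, the vertex $(\gamma,i)$ is adjacent to port $\gamma(i)$.

For rooted patterns $(c_x)_{x\in X}$, the rooted pattern $\Gamma\langle c_x\rangle$ is obtained by identifying the root of each $c_x$ with port $x$.

A frame has no leaves, and composition does not change the degrees of contractible vertices.

**Lemma 3.** *Every member of $L(\Gamma\langle c_x\rangle)$ has the form $\Gamma\langle G_x\rangle$. Such a graph is a member if and only if some $\gamma\in\Gamma$ satisfies $G_{\gamma(x)}\in L(c_x)$ for all $x$.*

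*Proof.* Since the frame consists of constants, the members are exactly the graphs $\Gamma\langle H_x\rangle$ with $H_x\in L(c_x)$. An isomorphism from $\Gamma\langle H_x\rangle$ to $\Gamma\langle G_x\rangle$ preserves distances from the root, so it maps the vertex $\mathrm{id}$ to some $\gamma$. On the path belonging to $\gamma$, only $(\gamma,0)$ has no neighbor in layer 3. Hence the isomorphism maps $(\mathrm{id},i)$ to $(\gamma,i)$, port $x$ to port $\gamma(x)$, and $H_x$ onto $G_{\gamma(x)}$.

Conversely, for each $\gamma\in\Gamma$, the maps $\delta\mapsto\gamma\delta$, $(\delta,i)\mapsto(\gamma\delta,i)$ and $x\mapsto\gamma(x)$ form an automorphism of the frame. □

The components of a composition can be recovered from its small members. The proof is the usual inversion argument for coverage functions.

**Lemma 4.** *Let $h=\Gamma\langle c_x\rangle$, $N\ge\max_x|V(c_x)|$ and $K>|V(h)|+N|X|$. If a rooted pattern $r$ satisfies $L_K(r)=L_K(h)$, then $r=\Gamma\langle r_x\rangle$, where $L_N(r_x)=L_N(c_{\theta(x)})$ for some permutation $\theta$ preserving every orbit of $\Gamma$.*

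*Proof.* The frame is the ball of radius 3 around the root. By Lemma 1, $r=\Gamma\langle r_x\rangle$ with $|V(r_x)|=|V(c_x)|$. All the sets $L_N(c_x)$ and $L_N(r_x)$ are therefore finite and nonempty.

Let $\mathcal R$ be the set of tuples $(G_x)$ of rooted graphs, each with at most $N$ vertices, such that $\Gamma\langle G_x\rangle\in L(h)$. By the choice of $K$, the pattern $r$ defines the same set $\mathcal R$. For an orbit $O$ and a finite set $Y$ of rooted graphs, Lemma 3 gives
$$\min_{(G_x)\in\mathcal R}|\{x\in O\mid G_x\in Y\}|=|\{x\in O\mid L_N(c_x)\subseteq Y\}|,$$
because a member of $L_N(c_x)$ outside $Y$ can be chosen whenever one exists. The same formula holds with $r_x$ in place of $c_x$. By induction on $|Y|$, the equalities $L_N(c_x)=Y$ and $L_N(r_x)=Y$ hold for equally many $x\in O$. □

A *row* is a tuple $(G_0,\dots,G_m)$ of rooted graphs. It *fits* a sequence $(c_0,\dots,c_m)$ of rooted patterns *with sign* $\sigma\in\{+,-\}$ if some permutation $\pi$ of sign $\sigma$ satisfies $G_{\pi(i)}\in L(c_i)$ for all $i$. The next observation lets a single pattern test a union. A different device with this purpose was used for XPath containment by Miklau and Suciu [12].

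**Lemma 5.** *Suppose that $L(c_i)\subseteq L(c_0)$ for all $i$. If a row fits by $\pi$ and $G_{\pi(0)}\in L(c_k)$ for some $k\ge1$, then it fits with both signs.*

*Proof.* Exchange $\pi(0)$ and $\pi(k)$. □

We now construct a pattern that behaves like a variable with two values, whatever the size of $\Sigma$.

**Lemma 6.** *There are rooted patterns $b,b_0,b_1$, whose contractible vertices have degree at most 2, such that $L(b)=L(b_0)\cup L(b_1)$. Moreover, there are graphs $F_0\in L(b_0)\setminus L(b_1)$ and $F_1\in L(b_1)\setminus L(b_0)$.*

*Proof.* We use the following rooted patterns, where $m=|\Sigma|+1$.

- $y$ is the root joined to one contractible vertex.
- $z$ is a triangle on the root and two contractible vertices.
- $q_1$ is a path starting at the root and continuing through two contractible vertices.
- $q_2,\dots,q_m$ consist of the root joined to one constant, one pattern for each label.

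A connected graph with at least two vertices can be split into two connected parts. Hence $L(y)=L(z)\cup L(q_1)\cup\dots\cup L(q_m)$. Choose smallest members $Z,Q_1,\dots,Q_m$ of these $m+1$ languages. Each of them belongs to exactly one of the $m+1$ languages.

For $w\in\{y,z\}$, say that a row *satisfies* $w^\sigma$ if it fits $(w,q_1,\dots,q_m)$ with sign $\sigma$. By Lemma 5, every row obeys
$$z^\sigma\Rightarrow y^\sigma,\qquad y^\sigma\Rightarrow(z^\sigma\text{ or }y^{-\sigma}).\tag{1}$$

Let $\Delta$ be the group of permutations $(i,k)\mapsto(\kappa(i),\pi_i(k))$ of $\{1,2,3\}\times\{0,\dots,m\}$ in which $\kappa$ is any permutation and $\pi_1,\pi_2,\pi_3$ are permutations of equal sign. Let $[w_1^{\sigma_1},w_2^{\sigma_2},w_3^{\sigma_3}]$ be the composition under $\Delta$ that places $(w_i,q_1,\dots,q_m)$ on $\{i\}\times\{0,\dots,m\}$, with $q_1$ and $q_2$ exchanged when $\sigma_i=-$. By Lemma 3, a graph composed of rows $R_1,R_2,R_3$ matches this pattern if and only if, for some $\kappa$ and some sign $\varepsilon$, each $R_{\kappa(i)}$ satisfies $w_i^{\varepsilon\sigma_i}$. In particular, permuting the three entries or reversing all three signs does not change the language. Put
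$$b=[z^+,y^+,y^-],\qquad b_0=[z^+,y^-,y^-],\qquad b_1=[z^+,z^+,y^-].$$
Applying (1) to the second entry gives $L(b_1)\subseteq L(b)\subseteq L(b_0)\cup L(b_1)$. It also gives
$$L(b_0)\subseteq L([z^+,z^-,y^-])\cup L(b).$$
Finally, $L([z^+,z^-,y^-])\subseteq L([y^+,z^-,y^-])=L(b)$. Thus $L(b)=L(b_0)\cup L(b_1)$.

The row $R=(Z,Q_1,\dots,Q_m)$ satisfies $z^+$ and $y^+$, but neither $z^-$ nor $y^-$. The row $R'=(Q_1,Q_1,\dots,Q_m)$ satisfies $y^+$ and $y^-$, but neither $z^+$ nor $z^-$. So we may compose $F_0$ of $R,R',R'$ and $F_1$ of $R,R,R'$. □

## 4 A Reduction from the Periodic Tiling Problem

A *tile system* is a triplet $\mathcal T=(t,\mathcal H,\mathcal V)$ with $t\ge1$ and $\mathcal H,\mathcal V\subseteq\{1,\dots,t\}^2$. It is *periodic* if, for some $n\ge1$, a map $\tau:\mathbb Z_n^2\to\{1,\dots,t\}$ satisfies
$$(\tau(i,j),\tau(i+1,j))\in\mathcal H,\qquad(\tau(i,j),\tau(i,j+1))\in\mathcal V\tag{2}$$
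for all $i,j$. We use the following result.

**Fact** (Gurevich and Koryakov [8]; see [10] for this formulation)**.** *From a Turing machine one can compute a tile system that is periodic if and only if the machine halts on the empty input.*

In this section we express nonperiodicity by saying that one pattern language is covered by finitely many others. Carter and Trotignon [4] proved a related covering problem undecidable for a different formalism, called pathographs. Our encoding groups the vertices into cliques. After a few vertices have been singled out as constants, the rest of each group is then still connected and can be contracted.

Fix $\mathcal T$, and let $k$ range over $\mathbb Z_{5t}$. The rooted pattern $s$ has constants $o,\mu_k,\nu_k$ labeled $a$. They are all adjacent to the root, and they form a path in some fixed order starting at $o$. We call these vertices, together with the root, the *fan*. In addition, $s$ has contractible vertices $\xi_k$, where $\xi_k$ is adjacent to $\mu_k$, $\nu_k$, $\xi_{k\pm1}$ and $\xi_{k\pm2t}$.

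A *sorting* of a rooted pattern is an $s$-witness structure of it, and $W(\xi_k)$ is called *sort $k$*. Among the neighbors of the root, only $o$ has no neighbor outside the fan. Hence all sortings of a pattern agree on the fan. In every sorting, the neighbors of $\mu_k$ outside the fan have sort $k$.

A *block* is a path of constants $u_0,\dots,u_{t-1}$ of sorts $k,\dots,k+t-1$, where $t$ divides $k$. Its *value* is the number of $i$ for which $u_i$ is adjacent to $\nu_{k+i}$.

**Definition 3.** A *defect* of a sorting is any of the following, where $e\in\{1,2t\}$.

- **D1.** Two nonadjacent vertices of the same sort.
- **D2.** A vertex of sort $k$ that is not adjacent to $\mu_k$, or has no neighbor of sort $k+e$.
- **D3.** A constant of sort $k$ with two constant neighbors of sort $k+e$.
- **D4.** Constants $u,v,u',v'$ of sorts $k,\ k+1,\ k+2t,\ k+2t+1$ such that $uv,uu',vv'$ are edges and $u'v'$ is not.
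- **D5.** Blocks $B,B'$ starting in sorts $k,k+t$, where the last vertex of $B$ is adjacent to the first of $B'$, whose pair of values is not in $\mathcal H$.
- **D6.** Blocks $B,B'$ starting at adjacent vertices of sorts $k,k+2t$, whose pair of values is not in $\mathcal V$.

**Lemma 7.** *Some rooted graph has a sorting without defects if and only if $\mathcal T$ is periodic.*

*Proof.* Take such a graph. By the absence of D2 and D3, a vertex $u$ of sort $k$ has a unique neighbor $f_1(u)$ of sort $k+1$ and a unique neighbor $f_2(u)$ of sort $k+2t$. By the absence of D4, the maps $f_1,f_2$ commute. Fix $u$ of sort 0. For $i,j\ge0$, let $\tau(i,j)$ be the value of the block starting at $f_1^{ti}f_2^j(u)$. The absence of D5 and D6 gives (2). Since the graph is finite, some $n\ge1$ satisfies $f_1^{2tn}=f_1^{tn}$ and $f_2^{2n}=f_2^n$. For $i,j\ge n$, the map $\tau$ thus has period $n$ in both coordinates.

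Conversely, let $\tau$ satisfy (2) on $\mathbb Z_n^2$. By repeating it, we may assume that $5t$ divides $n$. Take the fan and vertices $(i,j)\in\mathbb Z_{tn}\times\mathbb Z_n$, and give $(i,j)$ the sort $k=i+2tj\bmod 5t$. Join $(i,j)$ to $(i+1,j)$, to $(i,j+1)$, to $\mu_k$, and to all other vertices of sort $k$.

The blocks are the paths $(ti,j),\dots,(ti+t-1,j)$. In each block choose $\tau(i,j)$ vertices, including $(ti+(j\bmod t),j)$, and join each chosen vertex to the $\nu_k$ of its sort. As $i$ and $j$ vary, every $\nu_k$ receives a neighbor. We therefore obtain a sorting, and it has no defects. □

For $\ell\in\Sigma$, let $\lambda_{k,\ell}$ be $s$ with a constant leaf labeled $\ell$ attached to $\xi_k$. Put $s_0=s$, and let $s_1,\dots,s_m$ list, without repetition,

- all patterns $\lambda_{k,\ell}$, and
- all rooted patterns without leaves that have a sorting with a defect and with at most four vertices in each sort.

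This list is finite and computable, and $s_i\preceq s_0$ for all $i$. A contractible vertex of any $s_i$ has at most 3 neighbors in its own sort, 16 in other sorts and 2 in the fan. Its degree is thus at most 21.

**Lemma 8.** *A graph $G\in L(s)$ lies outside $L(s_1)\cup\dots\cup L(s_m)$ if and only if it has a sorting without defects.*

*Proof.* Each $s_i$ with $i\ge1$ has a sorting with a defect; for $\lambda_{k,\ell}$, the leaf gives D2. If $G\preceq s_i$, the composed sorting of $G$ inherits the defect, since expansion preserves nonadjacency and preserves the subgraph on the constants. On the other hand, a sorting without defects is the only sorting of $G$, because each vertex of sort $k$ is then adjacent to $\mu_k$. This proves one direction.

Now let a sorting of $G$ have a defect. We construct a pattern $g$ with $G\preceq g$ that has a sorting with a defect and at most four vertices per sort.

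Suppose first that a sort $W$ contains nonadjacent vertices $u,v$. If $W\setminus\{u,v\}$ has at most two components, partition $W$ into these components, $\{u\}$ and $\{v\}$. Otherwise, choose a component adjacent to both $u$ and $v$, and partition $W$ into two other components and the remainder, which is connected. In both cases there are at most four connected parts, two of them nonadjacent. Contract each part, and each other sort, to a contractible vertex. The result has defect D1.

Suppose next that all sorts are cliques. A defect D2–D6 names at most two vertices of each sort. Keep these as constants, and contract the rest of each sort, if nonempty, to a contractible vertex. The defect remains.

If $g$ has no leaf, it is one of the $s_i$. Otherwise take a leaf of $g$. It lies in some sort $k$, and it is not alone there, since it would then be adjacent to both $\mu_k$ and $\nu_k$. Its only neighbor therefore has sort $k$. Consequently $G$ matches the pattern obtained from $s$ by attaching a contractible leaf $w$ to $\xi_k$. In a witness structure for this pattern, keep in $W(w)$ only one vertex farthest from $W(\xi_k)$, and move the others to $W(\xi_k)$. This shows that $G\in L(\lambda_{k,\ell})$ for some $\ell$. □

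**Theorem 1.** *The sequence $(s_0,\dots,s_m)$ computed from $\mathcal T$ has the following properties.*

1. *If $\mathcal T$ is not periodic, every row that fits the sequence fits it with both signs.*
2. *If $\mathcal T$ is periodic, some row fits the sequence by the identity permutation only. In the graphs of this row, no vertex is adjacent to two leaves.*
3. *Each $s_i$ is determined by $2|V(s_i)|$.*

*Proof.* (1) By Lemmas 7 and 8, $L(s_0)=L(s_1)\cup\dots\cup L(s_m)$. Apply Lemma 5.

(2) Let $G_0$ have a sorting without defects. It has no leaves. If $s_i=\lambda_{k,\ell}$, let $G_i$ be $G_0$ with a leaf labeled $\ell$ attached to a vertex of sort $k$. For the other $i\ge1$, let $G_i=s_i^\circ$. This row fits by the identity and satisfies the condition on leaves. Suppose that it fits by $\pi$. By Lemma 8, $\pi(0)=0$.

Let $s_i=\lambda_{k,\ell}$. By Lemmas 2 and 8, $G_i$ matches no leafless $s_j$ with $j\ge1$. If it matches $\lambda_{k',\ell'}$, the leaf of that pattern must be witnessed by the new leaf, which is the only vertex having no neighbor in the fan. The neighbor of the new leaf is adjacent to $\mu_k$, so $(k',\ell')=(k,\ell)$. Thus $\pi(i)=i$.

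For each remaining index, Lemma 2 gives $s_{\pi(i)}\preceq s_i$. All patterns on a cycle of $\pi$ are therefore equal, so $\pi$ is the identity.

(3) For patterns without leaves, this was noted in Section 2. Let $s_i=\lambda_{k,\ell}$, and suppose that $L_N(r)=L_N(s_i)$ with $N=2|V(s_i)|$. By Lemma 1, $r$ has the underlying graph of $s_i$, and its fan consists of constants labeled $a$. Doubling every contractible vertex of $s_i$ gives a member of $L_N(r)$. In an $r$-witness structure of it, both copies of $\xi_{k'}$ lie in $W(\xi_{k'})$, since both are adjacent to $\mu_{k'}$. So every $\xi_{k'}$ is contractible in $r$. The leaf of $r$ is witnessed by the one remaining vertex, and is therefore contractible or labeled $\ell$. Hence $s_i\preceq r$. □

## 5 Unsolvability of the Minimal Language Problem for GC-patterns

In this section, we construct two patterns from two tile systems $\mathcal T_1,\mathcal T_2$. If neither system is periodic, the patterns are equivalent. If only $\mathcal T_j$ is periodic, the $j$th pattern has the strictly smaller language. A learner that never overgeneralizes would have to make a safe choice between them.

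### 5.1 Two Patterns with Undecidable Equivalence

The plane $A=\mathbb Z_3^2$ has four directions. We say that $(1,0)$ and $(0,1)$ have *type 1*, and that $(1,1)$ and $(1,-1)$ have *type 2*. A pair of distinct points has the type of the line through them.

Let $\Lambda$ be the group of maps $x\mapsto Jx+w$ on $A$, where $J$ is a signed permutation matrix and $w\in A$. Each $\alpha\in\Lambda$ either preserves or exchanges the two directions of type $j$. We put $\chi_j(\alpha)=+$ or $-$ accordingly. Both $\chi_j$ are homomorphisms, and the following properties hold for $j=1,2$.

- **P1.** The pairs of type $j$ form a connected graph on $A$.
- **P2.** If $(u,v)$ and $(u',v')$ have type $j$ and $\sigma$ is a sign, some $\alpha\in\Lambda$ satisfies $\alpha(u)=u'$, $\alpha(v)=v'$ and $\chi_{3-j}(\alpha)=\sigma$.

Indeed, the two directions of each type span $A$, and $\Lambda$ is transitive on the ordered pairs of each type. The reflection in the line $uv$ belongs to $\Lambda$, fixes $u$ and $v$, and exchanges the directions of the other type.

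Let $S_j$ be the sequence of Theorem 1 for $\mathcal T_j$, indexed by a set $X_j$. Let $X$ be the disjoint union of $A$, $X_1$ and $X_2$, and let
$$\Gamma=\{(\alpha,\pi_1,\pi_2)\in\Lambda\times\mathrm{Sym}(X_1)\times\mathrm{Sym}(X_2)\mid \operatorname{sgn}\pi_j=\chi_j(\alpha)\text{ for }j=1,2\}.$$

**Definition 4.** An *arrangement* is a rooted pattern $\Gamma\langle c_x\rangle$ that places the terms of $S_j$ on $X_j$ in any order, $b_0$ at a point $u\in A$, $b_1$ at another point $v\in A$, and $b$ at the remaining seven points. Its *type* is the type of $(u,v)$.

Choose $N$ that determines $b,b_0,b_1$ and all terms of $S_1,S_2$, and that exceeds the numbers of vertices of these patterns and of $F_0,F_1$. Such an $N$ is computable from the tile systems: Theorem 1(3) handles $S_1$ and $S_2$, and the objects of Lemma 6 contribute only a constant depending on $\Sigma$.

Let $M$ be the set of graphs $\Gamma\langle G_x\rangle$ satisfying the following conditions.

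1. For $j=1,2$, the row $(G_x)_{x\in X_j}$ fits $S_j$ with some sign.
2. Some nonconstant map $\beta:A\to\{0,1\}$ satisfies $G_x\in L(b_{\beta(x)})$ for all $x\in A$.

**Lemma 9.** *Let $h$ be an arrangement of type $j$. Then $L(h)\subseteq M$. If $\mathcal T_j$ is not periodic, then $L(h)=M$. If $\mathcal T_j$ is periodic, then $M\setminus L(h)$ contains a graph in which no vertex is adjacent to more than $N$ leaves.*

*Proof.* The inclusion follows from Lemmas 3 and 6. Let $(c_x)$, $u$ and $v$ be as in Definition 4.

Suppose that $\mathcal T_j$ is not periodic, and take a member of $M$ with its map $\beta$. By P1, some pair $(u',v')$ of type $j$ has $\beta(u')=0$ and $\beta(v')=1$. Choose a permutation $\pi_{3-j}$ by which the row on $X_{3-j}$ fits the patterns placed there. By P2, choose $\alpha$ mapping $(u,v)$ to $(u',v')$ with $\chi_{3-j}(\alpha)=\operatorname{sgn}\pi_{3-j}$. By Theorem 1(1), the row on $X_j$ fits the patterns placed there by some $\pi_j$ of sign $\chi_j(\alpha)$. Then $(\alpha,\pi_1,\pi_2)\in\Gamma$, and Lemma 3 shows that the graph matches $h$.

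Suppose that $\mathcal T_j$ is periodic. On $X_j$ place the row of Theorem 1(2), each graph at the position of its own pattern. At each $x\in X_{3-j}$ place a smallest member of $L(c_x)$. Choose a nonconstant $\beta$ that is constant on every line parallel to $uv$, and place $F_{\beta(x)}$ at each $x\in A$. The resulting graph belongs to $M$ and satisfies the condition on leaves.

If it matched $h$ by $(\alpha,\pi_1,\pi_2)$, then $\pi_j$ would be the identity, so $\chi_j(\alpha)=+$. The points $\alpha(u),\alpha(v)$ would then lie on a line parallel to $uv$. But the match requires $\beta(\alpha(u))=0$ and $\beta(\alpha(v))=1$, a contradiction. □

We now remove the roots. All arrangements $h$ have the same size; fix $K>|V(h)|+N|X|$. For a rooted pattern or graph $g$, let $\widehat g$ be obtained by attaching $K$ constant leaves labeled $a$ to the root and then forgetting the root. Clearly $L(\widehat g)=\{\widehat G\mid G\in L(g)\}$. Moreover, if no vertex of $G$ is adjacent to $K$ or more leaves, then
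$$\widehat G\in L(\widehat g)\iff G\in L(g).\tag{3}$$
Indeed, the former root is the only vertex of $\widehat G$ adjacent to at least $K$ leaves. So $\widehat G=\widehat H$ implies $G=H$ as rooted graphs.

For $j=1,2$, fix an arrangement $h_j$ of type $j$, and put $p_j=\widehat{h_j}\in\mathcal{GC}_{21}$. Let $\widehat M=\{\widehat G\mid G\in M\}$. Lemma 9 and (3) give
$$L(p_j)\subseteq\widehat M,\quad\text{with equality if and only if }\mathcal T_j\text{ is not periodic}.\tag{4}$$

**Theorem 2.** *For every nonempty finite alphabet, EQUIVALENCE FOR $\mathcal{GC}_{21}$ is $\Pi^0_1$-complete, and hence undecidable. The same holds for language inclusion.*

*Proof.* Both problems are in $\Pi^0_1$, since matching is decidable. Let $\mathcal T_2=(1,\emptyset,\emptyset)$, which is not periodic. By (4), each of the statements $L(p_1)=L(p_2)$ and $L(p_2)\subseteq L(p_1)$ holds exactly when $\mathcal T_1$ is not periodic. Apply the Fact of Section 4. □

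**Corollary 1.** *No algorithm, given one member of an unknown language $L(h)$ with $h\in\mathcal{GC}_{21}$ and access to membership queries, always halts with a correct description of $L(h)$. This holds for every representation of languages.*

*Proof.* Such an algorithm would decide equivalence of $g$ and $h$ as follows. Choose $G\in L(h)$. If $G\notin L(g)$, the languages differ. Otherwise run the algorithm on $G$, answering queries according to $L(h)$. If the languages agree on all queried graphs, the same output describes both, so they are equal. If not, they differ. □

### 5.2 Overgeneralization Is Unavoidable

A learner need not output $p_1$ or $p_2$, so we must account for every pattern equivalent to them. Let $\mathcal P_j$ be the set of patterns $\widehat{\Gamma\langle r_x\rangle}$ for which some arrangement $\Gamma\langle c_x\rangle$ of type $j$ satisfies $L_N(r_x)=L_N(c_x)$ for all $x$. By Lemma 1, $r_x$ has the same size as $c_x$. Hence $\mathcal P_j$ is finite and can be computed from the tile systems.

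**Lemma 10.**

1. *If $\mathcal T_j$ is not periodic, then $\widehat M\subseteq L(r)$ for every $r\in\mathcal P_j$.*
2. *Every pattern $r$ with $L(r)=L(p_1)$ belongs to $\mathcal P_1\cup\mathcal P_2$.*

*Proof.* (1) Since $N$ determines every $c_x$, we have $L(c_x)\subseteq L(r_x)$. By Lemmas 3 and 9, $M=L(\Gamma\langle c_x\rangle)\subseteq L(\Gamma\langle r_x\rangle)$.

(2) The pattern $r$ has the underlying graph of $p_1$. In this graph one vertex $\rho$ is adjacent to exactly $K$ leaves, and every other vertex is adjacent to fewer. Every member of $L(p_1)$ has a vertex labeled $a$ with $K$ adjacent leaves labeled $a$.

If $\rho$ or one of its leaves were contractible in $r$, doubling it would give a member of $L(r)$ without such a vertex. If one of them had a label other than $a$, a smallest member of $L(r)$ would have no such vertex. Thus $r=\widehat{r'}$ for a rooted pattern $r'$.

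Statement (3) applies to all rooted graphs with at most $K$ vertices, so $L_K(r')=L_K(h_1)$. Write $h_1=\Gamma\langle c_x\rangle$. By Lemma 4, $r'=\Gamma\langle r_x\rangle$ with $L_N(r_x)=L_N(c_{\theta(x)})$, where $\theta$ preserves $A$, $X_1$ and $X_2$. Since $\Gamma\langle c_{\theta(x)}\rangle$ is again an arrangement, $r\in\mathcal P_1\cup\mathcal P_2$. □

A *text* for a language $L$ is an infinite sequence listing exactly its members. A *learner* is an algorithm that reads a text, may ask membership queries about $L$, and outputs a sequence of GC-patterns. We place no bound on its running time or on the degrees in its hypotheses. The hypothesis of the next theorem is weaker than identification in the limit.

**Theorem 3.** *Let $\Sigma$ be any nonempty finite alphabet. Suppose that, for every $h\in\mathcal{GC}_{21}$ and every text for $L(h)$, a learner outputs at least one pattern with language $L(h)$. Then, for some $h\in\mathcal{GC}_{21}$ and some text for $L(h)$, it outputs a pattern $r$ with $L(h)\subsetneq L(r)$.*

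*Proof.* Suppose that the learner never does so. Let $\varphi_0,\varphi_1,\dots$ be a standard enumeration of the partial computable functions. Given $e$, use the Fact of Section 4 to compute tile systems $\mathcal T_1,\mathcal T_2$ such that $\mathcal T_j$ is periodic if and only if $\varphi_e(e)=j$. Compute $p_1,p_2,\mathcal P_1,\mathcal P_2$, and put
$$L=L(p_1)\cap L(p_2).$$
At most one system is periodic. By (4), $L=L(p_j)\subsetneq\widehat M$ if $\varphi_e(e)=j\in\{1,2\}$, and $L=L(p_1)=\widehat M$ otherwise. So $L$ is always the language of a pattern in $\mathcal{GC}_{21}$. Membership in $L$ is decidable uniformly in $e$, so we can generate a text for $L$ and answer all queries.

Run the learner on this text in parallel with the computation of $\varphi_e(e)$. Stop as soon as one of the following events occurs for some $j\in\{1,2\}$, and put $d(e)=3-j$.

- (a) The computation of $\varphi_e(e)$ halts with value $j$.
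- (b) The learner outputs a pattern $r\in\mathcal P_j$.

If (a) never occurs, then $L=L(p_1)$. The learner eventually outputs a pattern for this language, and (b) occurs by Lemma 10(2). Thus $d$ is a total computable function.

In case (a), clearly $\varphi_e(e)\ne d(e)$. In case (b), suppose that $\varphi_e(e)=3-j$. Then $\mathcal T_{3-j}$ is periodic and $\mathcal T_j$ is not. By (4) and Lemma 10(1),
$$L=L(p_{3-j})\subsetneq\widehat M\subseteq L(r),$$
contrary to our assumption on the learner. Hence $\varphi_e(e)=d(e)$ holds for no $e$. Taking $e$ to be an index of $d$ gives a contradiction. □

**Theorem 4.** *Let $\Sigma$ be any nonempty finite alphabet, and let $\mathcal C$ be any class of GC-patterns including $\mathcal{GC}_{21}$. No algorithm solves the MINIMAL LANGUAGE PROBLEM FOR $\mathcal C$.*

*Proof.* Given such an algorithm, apply it to every initial segment of a text for $L(h)$, where $h\in\mathcal{GC}_{21}$. By minimality, no output language properly includes $L(h)$. The first example belongs to only finitely many pattern languages. Each of these that does not include $L(h)$ is eventually refuted by an example. From then on the output language includes $L(h)$, and so equals it. This learner contradicts Theorem 3. □

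We close with three observations on the assumptions.

1. *The alphabet must be finite.* If $\Sigma$ is infinite, give the contractible vertices of $g$ a label not occurring in $h$. This shows that $L(g)\subseteq L(h)$ if and only if $g\preceq h$. Inclusion is then decidable, and a minimal pattern can be selected from the finitely many candidates.
2. *The graphs must have unbounded treewidth.* Each $L(h)$ is effectively definable in monadic second-order logic. If all languages are restricted to graphs of bounded treewidth, inclusion is decidable [5], and the same finite search works.
3. *Theorem 3 concerns patterns as hypotheses.* A learner allowed to output arbitrary decision procedures can output the intersection of all pattern languages containing the examples. This never overgeneralizes and eventually equals the target.

## 6 Conclusions

GC-pattern languages have decidable membership and finite thickness, so they are identifiable in the limit from positive data [2]. From Theorems 2–4, we conclude that over a finite alphabet their equivalence is undecidable, their minimally generalized patterns are not computable, and identifying them by patterns requires overgeneralization. Thus the method that learns tree contraction patterns in polynomial time has no computable extension to general graphs over finite alphabets, even under a constant degree bound. We have not optimized the bound 21. Our construction uses large cliques, and it remains open whether these problems are solvable for planar graphs.
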